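# LIMITS OF TRAJECTORY RECONSTRUCTION UNDER CLIENT DISCONNECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized network that is unlearning one client may lose a second, retained client before it finishes. The existing tracking guarantee for this setting depends on an assumed gradient-reconstruction error. We determine how many gradients the departing client must evaluate for accurate tracking, when the training history and all work by the other clients are free. We consider $L$-smooth, strongly convex objectives in unrestricted dimension, step size $1/(2L)$, and positive semidefinite mixing among $n$ retained clients. The effective horizon $H$ is at least $8n$ and at least the hitting time of the departing client $r$. For relative errors $\varepsilon$ between $1/H$ and a small constant, the deterministic complexity is $\sqrt{G_r(\varepsilon H)}/\varepsilon$ up to logarithms, where $G_r(h)$ is the expected number of visits to $r$ by an $h$-step gossip walk started there. Under uniform averaging, we also determine the randomized complexity and the value of the stored history, again up to logarithms. On one class of instances, every deterministic method needs a constant fraction of the evaluations of retraining, while a random correction schedule needs $O(1)$.

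## 1 Introduction

Trajectory-based unlearning approximates retraining by reusing the gradients recorded during the original run. DeltaGrad (Wu et al., 2020) and FedRecover (Cao et al., 2023) correct these gradients with L-BFGS and evaluate fresh ones on a periodic schedule. Anonymous (2027) extends this approach to decentralized networks in which a retained client disconnects during unlearning. Its neighbors then simulate it with *ghost replicas*.

Theorem 1 of that work bounds the distance to the retraining trajectory by a discounted sum of gossip errors and gradient-reconstruction errors. More communication reduces the first kind. The second kind is assumed to be bounded, and it concerns an objective that nobody can access after the departure. The usefulness of the guarantee therefore depends on a question that it leaves open: how much must a client compute before leaving so that the others can reconstruct the counterfactual trajectory?

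We answer this question for arbitrary reconstruction methods, counting only the evaluations of the departing client. Our results hold for smooth, strongly convex objectives in unrestricted dimension, with step size $1/(2L)$ and positive semidefinite mixing. They require an effective horizon $H$ of at least $8n$ and at least the client's hitting time, and a relative error $1/H\le\varepsilon\le\varepsilon_0$. Up to logarithmic factors, we establish the following.

- **A network law for deterministic reconstruction.** On every connected network, $\sqrt{G_r(\varepsilon H)}/\varepsilon$ evaluations are necessary and sufficient. The topology changes the exponents: a ring with $H$ of order $n^2$ needs $H^{1/4}\varepsilon^{-3/4}$.
- **The gain from randomization.** When the departing client's mixing weights are $O(1/n)$, randomization replaces a term $1/\varepsilon$ by $(H/n)^{1/3}\varepsilon^{-2/3}$, and this is optimal. Once $\varepsilon H$ exceeds the hitting time, randomization gives no gain on any network.
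- **The value of the history.** Under uniform averaging, a history does not help deterministic methods in the worst case unless its own error guarantee is already within a constant factor of the target. It can help randomized methods greatly, and we determine by how much.

## 2 Related Work

**Trajectory-Based Unlearning.** Wu et al. (2020) show that DeltaGrad has error of smaller order than the deleted fraction, assuming Lipschitz Hessians and well-conditioned secant pairs. We work under smoothness and strong convexity alone, as does Anonymous (2027). Kuruzov & Murzina (2026) represent a departing node by one first-order message. They bound the bias of the limit point and show optimality among first-order memories up to a condition-number factor. We allow any number of adaptive evaluations and consider the whole trajectory.

**Limits of Unlearning.** Cheng et al. (2027) prove error floors when the retained data are only partly known, and Radić et al. (2026) bound the memorization needed for forget-only unlearning. Regehr et al. (2026) study optimal excess risk, and Van Waerebeke et al. (2026) study the first-order cost of certified unlearning. These works concern the final model, and their bounds do not involve a communication network.

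**Numerical Integration and Oracle Complexity.** Our upper bounds use the penalized view of decentralized gradient descent (Yuan et al., 2016), the duality gap of Brezis & Ekeland (1976), and the implicit Euler analysis of Nochetto et al. (2000). Charging separately for one component of an objective follows Lan (2016), and our control variates follow Johnson & Zhang (2013). Randomization is known to help in quadrature (Bakhvalov, 1959) and for smooth differential equations (Heinrich & Milla, 2008). Our lower bounds use smoothed maxima of affine functions (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015) with random directions (Woodworth & Srebro, 2016). The new ingredient is a sequence of such functions, placed along the counterfactual trajectory and sized by the return probabilities of the network.

## 3 Reconstruction Setup

### 3.1 Training and Counterfactual Retraining

Clients $1,\dots,N$ hold objectives $f_i:\mathbb R^d\to\mathbb R$. They train for $T$ rounds, each consisting of a local gradient step followed by mixing with a matrix $W$. Client $N$ is then forgotten, leaving $n=N-1\ge2$ clients with mixing matrix $\bar W$.

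We stack the retained models as the rows of $X$, write $f(X)=\sum_{i\le n}f_i(x_i)$, and use the Frobenius norm. Let $X_t$ denote the retained rows of the original run. The counterfactual trajectory is

$$\widetilde X_0=X_0,\qquad \widetilde X_{t+1}=\mathcal T(\widetilde X_t),\qquad \mathcal T(X)=\bar W\big(X-\eta\nabla f(X)\big).\tag{1}$$

Every $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $\eta=1/(2L)$. Both mixing matrices are symmetric, doubly stochastic and irreducible, and $\bar W\succeq0$. Lazy Metropolis weights satisfy these conditions. So does *uniform averaging*, where $W=\mathbf{11}^\top/N$ and $\bar W=\mathbf{11}^\top/n$.

The map $\mathcal T$ is a $(1-\eta\mu)$-contraction, and we denote its fixed point by $\widehat X$. The *effective horizon* is $H=\min\{T,\lfloor1/(\eta\mu)\rfloor\}$. An instance has parameters $(R,\Delta)$ if

$$\|X_0-\widehat X\|\le R,\qquad \|X_{t+1}-\mathcal T(X_t)\|\le\Delta/H\quad(0\le t<T).\tag{2}$$

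The parameter $\Delta$ measures the influence of the forgotten client and can be computed from the history. By contraction, $\|X_t-\widetilde X_t\|\le2\Delta$. Setting $\Delta=\infty$ removes the second condition.

### 3.2 Reconstruction under Client Disconnection

Let $r$ be the retained client that disconnects. A *method* knows all parameters, both matrices, every $f_i$ with $i\ne r$, and all models and gradients of the original run. Before client $r$ leaves, the method may evaluate $f_r$ and $\nabla f_r$ at $Q$ adaptively chosen points. It then outputs $\bar X_0,\dots,\bar X_T$. All other computation and communication are free.

Let $Q_{\rm det}$ be the least $Q$ for which a deterministic method guarantees

$$\max_{t\le T}\|\bar X_t-\widetilde X_t\|\le\varepsilon R\tag{3}$$

on all instances satisfying (2), in every dimension. Define $Q_{\rm rand}$ in the same way for randomized methods with success probability $2/3$. The ghost-replica algorithm with departure round $\tau_r$ is a deterministic method with $Q\le\tau_r+1$.

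The network enters through the return probabilities $p_t=(\bar W^t)_{rr}$, which are nonincreasing and tend to $1/n$. Define

$$G_r(h)=\sum_{0\le t<h}p_t,\qquad t_r=n\sum_{t\ge0}\Big(p_t-\frac1n\Big),\qquad \rho=p_2=\sum_j\bar w_{rj}^2 .$$

Here $t_r$ is the mean hitting time of $r$ from a uniform start (Aldous & Fill, 2002). For $h,a>0$, the definitions and monotonicity give

$$\max\Big\{1,\frac hn\Big\}\le G_r(h)\le\min\Big\{2+\rho h,\frac{\lceil h\rceil+t_r}{n}\Big\},\qquad G_r(ah)\le\lceil a\rceil G_r(h).\tag{4}$$

## 4 Reconstruction Methods

From now on we absorb $\eta$ into the objectives. Thus the step size is $1$ and each $f_i$ is $\frac12$-smooth.

### 4.1 Long Implicit Steps

Let $\mathcal D(X)=\frac12\langle X,(\bar W^\dagger-I)X\rangle$ when the columns of $X$ lie in the range of $\bar W$, and let $\mathcal D(X)=+\infty$ otherwise. The proximal map of $\mathcal D$ is multiplication by $\bar W$. Hence (1) is proximal gradient descent on $\Phi=f+\mathcal D$, whose minimizer is $\widehat X$.

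We replace $h$ rounds by one implicit step,

$$Z\mapsto\arg\min_X\ \Phi(X)+\frac{\|X-Z\|^2}{2h}.\tag{5}$$

The only unknown term is $f_r(x_r)$, and the rest of the network resists motion of $x_r$ with curvature at least $1/G_r(h)$. An accelerated solver therefore needs only about $\sqrt{G_r(h)}$ evaluations of $\nabla f_r$.

**Algorithm 1** Implicit reconstruction with integer resolution $B$

1. Run $B$ exact rounds. Set $\theta_0=B$ and $Z_0=\widetilde X_B$.
2. For $k=1,2,\dots$, set $h_k=\theta_{k-1}/B$ and $\theta_k=\theta_{k-1}+h_k$. Obtain $Z_k$ from $Z_{k-1}$ by (5) with $h=h_k$, solved as in Appendix A.3. Stop when $\theta_k\ge T$.
3. Output the exact rounds, followed by the linear interpolation of the points $(\theta_k,Z_k)$.

### 4.2 Random Correction Rounds

Suppose that predictions $\xi_t$ of the gradients $\nabla f_r(\widetilde x_{r,t})$ are available. They may be the stored gradients, or they may come from Algorithm 1.

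**Algorithm 2** Random corrections with rate $q$

1. Draw independent $\chi_t\sim{\rm Bernoulli}(q)$.
2. Run (1) from $X_0$, replacing the gradient of client $r$ in round $t$ by
$$\xi_t+\frac{\chi_t}{q}\big(\nabla f_r(\bar x_{r,t})-\xi_t\big).$$

Client $r$ is consulted only when $\chi_t=1$. The factor $1/q$ makes the estimate unbiased, and the following mixing step multiplies its variance by $\rho$.

## 5 Theoretical Analysis

We now show when these methods are optimal. Proofs are given in Appendices A–C.

**Assumptions.** In addition to the conditions of Section 3.1, we assume

$$H\ge\max\{t_r,8n\},\qquad 1/H\le\varepsilon\le\varepsilon_0.\tag{6}$$

Throughout, $\varepsilon_0,c,C,C_0$ are positive absolute constants and $\Lambda=H/n$. We write $Q\approx A$ for $cA\le Q\le CA\log^3H$.

**Deterministic Reconstruction.** Our first result covers every topology.

**Theorem 1.** *Under (6), with $\Delta=\infty$,*

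$$Q_{\rm det}\approx\frac{\sqrt{G_r(\varepsilon H)}}{\varepsilon}.$$

*The upper bound does not use the history. The lower bound holds even if accuracy is required only at round $H$.*

Consequently, if $\tau_r+1<c\sqrt{G_r(\varepsilon H)}/\varepsilon$, then the error of the ghost-replica algorithm exceeds $\varepsilon R$ on some instance. No L-BFGS memory size, validity test or gossip budget can prevent this.

**Randomized Reconstruction.** Randomization can change the exponent of $\varepsilon$.

**Theorem 2.** *Under (6), with $\Delta=\infty$,*

$$c\Big(\frac{\Lambda}{\varepsilon^2}\Big)^{1/3}G_r(\varepsilon H)^{1/6}\le Q_{\rm rand}\le C\left[\sqrt{\frac{\rho H}{\varepsilon}}+\Big(\frac{\rho H}{\varepsilon^2}\Big)^{1/3}\right]\log^3H.$$

*If $\rho n$ is bounded by an absolute constant, then $Q_{\rm rand}\approx\sqrt{\Lambda/\varepsilon}+(\Lambda/\varepsilon^2)^{1/3}$. On any network with $\varepsilon H\ge t_r$, both $Q_{\rm rand}$ and $Q_{\rm det}$ are $\approx\sqrt{\Lambda/\varepsilon}$.*

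**Value of the Training History.** Taylor-based reconstruction is designed for a stored trajectory that is close to the counterfactual one. If $\Delta\le\varepsilon R/2$, the stored trajectory itself satisfies (3). The next theorem covers every $\Delta$ that exceeds this threshold by a sufficiently large constant factor.

**Theorem 3.** *Assume (6), uniform averaging, and $\Delta\ge C_0\varepsilon R$. Then*

$$Q_{\rm det}\approx\sqrt{\frac\Lambda\varepsilon}+\frac1\varepsilon,\qquad Q_{\rm rand}\approx\min\left\{\sqrt{\frac\Lambda\varepsilon}+\Big(\frac{\Lambda}{\varepsilon^2}\Big)^{1/3},\ \Lambda\Big(\frac{\Delta}{\varepsilon R}\Big)^2\right\}.$$

*If $T=H$, then $Q_{\rm rand}\le C\Lambda(\Delta/\varepsilon R)^2$, with no logarithmic factor.*

The deterministic rate does not depend on $\Delta$. In this regime, only randomized methods can turn a close history into a worst-case saving beyond logarithms.

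**Idea of the Lower Bounds.** One model coordinate acts as a clock and divides the run into about $H/h$ episodes of length $h$. In each episode, $f_r$ pushes the model in an unknown direction. This push is concealed behind about $\sqrt{G_r(h)}$ affine pieces, which a method must uncover one at a time. Retraining clears these pieces within the episode, because a unit force applied at $r$ for $h$ rounds moves that client's model by about $G_r(h)$. During the original run, the forgotten client keeps all the pieces inactive, so the history records none of them.

## 6 Examples

**Effect of Topology.** A constant spectral gap gives $G_r(h)\asymp1+h/n$, while the lazy ring has $G_r(h)\asymp\sqrt h+h/n$ for $h\ge1$. Theorem 1 gives the following rates, up to logarithms.

| Retained network | $t_r$ | $Q_{\rm det}$ | At $H\asymp n^2$, $\varepsilon=1/n$ |
|---|---|---|---|
| Constant spectral gap | $\Theta(n)$ | $\sqrt{\Lambda/\varepsilon}+\varepsilon^{-1}$ | $n$ |
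| Lazy ring | $\Theta(n^2)$ | $\sqrt{\Lambda/\varepsilon}+H^{1/4}\varepsilon^{-3/4}$ | $n^{5/4}$ |

**Deterministic versus Random Schedules.** Theorem 3 yields the largest possible separation, since $T$ evaluations always suffice.

**Corollary 4.** *Consider uniform averaging with $n$ sufficiently large, $T=H=8n$, $\varepsilon=1/T$ and $\Delta=C_0\varepsilon R$. Every deterministic method needs $\Omega(T)$ evaluations. Algorithm 2, with the stored gradients as predictions, needs $O(1)$.*

Here the task is only to improve on the stored trajectory's guarantee by a fixed factor. Even so, no deterministic rule achieves a vanishing direct-gradient evaluation rate.

## 7 Conclusions

Under our assumptions, the return probabilities of the gossip walk determine the deterministic cost of reconstructing a departing client, up to logarithms. Under uniform averaging, the stored history has little worst-case value for deterministic methods, while random corrections use it optimally up to logarithms. The randomized complexity on sparse networks with $\varepsilon H<t_r$ remains open.

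# Appendix

## A Supporting Theory for the Upper Bounds

We normalize $\min\Phi=0$. Cocoercivity of $\nabla f$ and $\|\bar W\|_2=1$ give

$$\begin{aligned}\|\mathcal T(X)-\mathcal T(X')\|^2&\le\|X-X'\|^2-\tfrac32\langle\nabla f(X)-\nabla f(X'),X-X'\rangle\\&\le\|X-X'\|^2-3\|\nabla f(X)-\nabla f(X')\|^2.\end{aligned}\tag{7}$$

### A.1 Comparing Two Paths

For a position $X$ and a velocity $V$, define the duality gap

$$\delta(X,V)=\sup_Y\{\Phi(X)-\Phi(Y)+\langle V,X-Y\rangle\}=\Phi(X)+\Phi^*(-V)+\langle V,X\rangle.$$

It is nonnegative and convex in $X$. When all terms are finite,

$$\langle V-V',X-X'\rangle=\delta(X,V)+\delta(X',V')-\delta(X,V')-\delta(X',V),\tag{8}$$

$$\delta(X,V)+\delta(X',V)\ge\tfrac12\|\nabla f(X)-\nabla f(X')\|^2.\tag{9}$$

Identity (8) follows by expansion. For (9), take $Y=(X+X')/2$ in both suprema. By convexity of $\mathcal D$, the left side is at least $f(X)+f(X')-2f(Y)$. By convexity and $\frac12$-smoothness of $f$, this is at least $\|\nabla f(X)-\nabla f(Y)\|^2+\|\nabla f(X')-\nabla f(Y)\|^2$, which implies (9).

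The *cost* of a piecewise linear path is the sum of $\frac h2[\delta(X,V)+\delta(X+hV,V)]$ over its segments, where a segment starts at $X$ and has velocity $V$ and duration $h$. By convexity, the cost bounds the integral of $\delta$ along the path.

**Lemma 1** (Comparison). *If paths $Z,Z'$ start together and their costs sum to at most $E$, then $\|Z(t)-Z'(t)\|^2\le2E$ for all $t$, and $\int\|\nabla f(Z)-\nabla f(Z')\|^2dt\le2E$.*

*Proof.* By (8), the derivative of $\frac12\|Z-Z'\|^2$ is at most $\delta(Z,\dot Z)+\delta(Z',\dot Z')$. Applying (9) to the last two terms of (8) shows that it is also at most

$$2\delta(Z,\dot Z)+2\delta(Z',\dot Z')-\|\nabla f(Z)-\nabla f(Z')\|^2.$$

Integrate both bounds. □

### A.2 Costs of the Two Trajectories

**Lemma 2** (Path costs). *From time $B$ onward, the interpolated counterfactual trajectory has cost at most $7R^2/B^2$. The path of Algorithm 1 with exact implicit steps has cost at most $2R^2/B^2$.*

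*Proof.* Put $U_t=\widetilde X_t-\widetilde X_{t-1}$ and $\delta_t=\delta(\widetilde X_t,U_t)$. Since $-U_t-\nabla f(\widetilde X_{t-1})\in\partial\mathcal D(\widetilde X_t)$, the tangent inequalities for $f$ and $\mathcal D$ give

$$\delta_t\le f(\widetilde X_t)-f(\widetilde X_{t-1})-\langle\nabla f(\widetilde X_{t-1}),U_t\rangle.$$

Smoothness then gives $\delta_t\le\frac14\|U_t\|^2$. Convexity and (7) give $\delta_t\le\|U_t\|^2-\|U_{t+1}\|^2$.

Let $\mathcal L_t=t\Phi(\widetilde X_t)+\frac12\|\widetilde X_t-\widehat X\|^2$, with the first term omitted at $t=0$. Take $Y=\widehat X$, and for $t\ge2$ also $Y=\widetilde X_{t-1}$, in the definition of $\delta_t$. This yields $\mathcal L_t\le\mathcal L_{t-1}-\frac t4\|U_t\|^2$. Since $\|U_t\|$ is nonincreasing,

$$\mathcal L_B\le R^2/2,\qquad\|U_B\|\le2R/B.$$

By (8),

$$\delta(\widetilde X_{t-1},U_t)\le\delta_{t-1}+\delta_t+\tfrac12(\|U_{t-1}\|^2-\|U_t\|^2).$$

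As $\sum_{t\ge B}\delta_t\le\|U_B\|^2$, the first cost is at most $\frac74\|U_B\|^2\le7R^2/B^2$.

For the second path, let $V_0=U_B$ and $V_k=(Z_k-Z_{k-1})/h_k$. Optimality in (5) means $\delta(Z_k,V_k)=0$ for $k\ge1$. Taking $Y=\widehat X$ and $Y=Z_{k-1}$ shows that $\theta_k\Phi(Z_k)+\frac12\|Z_k-\widehat X\|^2$ decreases by at least $\theta_{k-1}h_k\|V_k\|^2$ at step $k$. Hence $\sum_k\theta_{k-1}h_k\|V_k\|^2\le R^2/2$. By (8),

$$\delta(Z_{k-1},V_k)\le\delta(Z_{k-1},V_{k-1})+\tfrac{h_k}2(\|V_{k-1}\|^2-\|V_k\|^2).$$

We have $h_1=1$ and $h_{k+1}^2-h_k^2\le3\theta_{k-1}h_k/B^2$. Summation by parts bounds the cost by

$$\tfrac38\|U_B\|^2+\tfrac{3}{4B^2}\sum_k\theta_{k-1}h_k\|V_k\|^2\le\tfrac{2R^2}{B^2}.\qquad\square$$

### A.3 Evaluation Complexity of the Implicit Steps

**Lemma 3** (Implicit reconstruction). *Algorithm 1 attains error $5R/B$ with $O\big(B\sqrt{G_r(T/B)}\log^2T\big)$ evaluations. It also provides predictions with $\sum_{t<T}\|\xi_t-\nabla f_r(\widetilde x_{r,t})\|^2\le300R^2/B^2$.*

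*Proof.* If $B\ge T$, retrain exactly. Otherwise there are $M=O(B\log T)$ implicit steps, each with $1\le h\le T/B$.

*One step.* On the domain of $\mathcal D$, use the Euclidean norm $\|X\|_h^2=2\mathcal D(X)+\|X\|^2/h$. For each eigenvalue $\lambda>0$ of $\bar W$,

$$(1/\lambda-1+1/h)^{-1}=\sum_{j\ge1}(1-1/h)^{j-1}\lambda^j.$$

Cauchy–Schwarz in the eigenbasis therefore gives

$$\|x_r\|^2\le\Big(\sum_{j\ge1}(1-1/h)^{j-1}p_j\Big)\|X\|_h^2\le G_r(h)\|X\|_h^2.$$

The last inequality holds because the weights are at most one and sum to $h$, while $p_j$ is nonincreasing. In this norm, $X\mapsto f_r(x_r)$ is thus $G_r(h)/2$-smooth, and the objective in (5) is $1$-strongly convex.

For the sum of a convex $L'$-smooth function and a known convex function, $j$ iterations of FISTA use $j$ gradients. They leave an objective gap of at most $2L'D^2/(j+1)^2$, where $D$ is the initial distance to the minimizer (Beck & Teboulle, 2009, Theorem 4.4). Hence each restart with $\lceil2\sqrt{G_r(h)}\rceil$ evaluations halves the gap in (5).

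*Accumulated error.* Let $\iota=R/(2B\sqrt T)$. Solve each step to gap $\iota^2/(2M^2T)$, starting from the previous computed point $Z'_{k-1}$. Each step increases $\Phi$ by at most this tolerance, so all initial gaps are at most $R^2$. Thus $O(\log T)$ restarts suffice per step.

Each computed point is within $\iota/M$ of the minimizer of its own subproblem. Proximal maps are nonexpansive, so $\|Z'_k-Z_k\|\le\iota$. Lemmas 1 and 2 bound the output error by $\sqrt{18}R/B+\iota\le5R/B$.

*Predictions.* Use the exact gradients for $t<B$. For $t\ge B$, set $\xi_t=\int_t^{t+1}\nabla f_r(z'_{r,k(u)})\,du$, where $k(u)$ indexes the segment containing $u$. This takes $M$ further evaluations. Compare gradients along the chain

$$\widetilde X_t,\quad\widetilde X(u),\quad Z(u),\quad Z_{k(u)},\quad Z'_{k(u)}.$$

In units of $R^2/B^2$, the four squared differences have total integrals at most $42$, $18$, $4$ and $1$. The first and third bounds follow from (9) and Lemma 2, the second from Lemma 1, and the fourth from smoothness. By Jensen's inequality, the total prediction error is at most $4\cdot65\le300$ in these units. □

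### A.4 Analysis of Random Corrections

**Lemma 4** (Random corrections). *Suppose deterministic predictions satisfy $\sum_{t<T}\|\xi_t-\nabla f_r(\widetilde x_{r,t})\|^2\le S$. Then Algorithm 2 can achieve (3) with probability at least $4/5$, using at most $10\rho T\big(1+20S/(\varepsilon R)^2\big)$ evaluations. For the stored gradients, one can take $S=(T\Delta/H)^2/3$.*

*Proof.* Set $q=\min\{1,\rho(1+20S/(\varepsilon R)^2)\}$. If $q=1$, the algorithm is exact. Otherwise let $E_t=\|\bar X_t-\widetilde X_t\|^2$. Conditionally on the past, $\bar X_{t+1}$ has mean $\mathcal T(\bar X_t)$ and variance at most

$$\frac{2\rho}{q}\|\nabla f_r(\bar x_{r,t})-\nabla f_r(\widetilde x_{r,t})\|^2+a_t,\qquad a_t=\frac{2\rho}q\|\nabla f_r(\widetilde x_{r,t})-\xi_t\|^2.$$

Since $q\ge\rho$, inequality (7) absorbs the first term. Thus $E_t+\sum_{t\le\ell<T}a_\ell$ is a nonnegative supermartingale, and the maximal inequality gives

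$$\Pr\big[\max_tE_t>\varepsilon^2R^2\big]\le\frac{2\rho S}{q\varepsilon^2R^2}\le\frac1{10}.$$

Abort if more than $10qT$ evaluations are requested. By Markov's inequality, this has probability at most $1/10$.

For the stored gradients, put $D_t=\|X_t-\widetilde X_t\|\le t\Delta/H$. By (2) and (7),

$$3\|\nabla f(X_t)-\nabla f(\widetilde X_t)\|^2\le D_t^2-D_{t+1}^2+(2t+1)(\Delta/H)^2.$$

Summing over $t<T$ proves the last claim. □

## B Supporting Theory for the Lower Bounds

**Proposition 5** (Hard instances). *Let $H\ge\max\{t_r,8n\}$, let $1\le h\le H/48$ be an integer, and put $c_0=10^{-5}$. Consider a method with $Q\le c_0(H/h)\sqrt{G_r(h)}$. For every $R>0$, there is an instance with $\|X_0-\widehat X\|\le R$ on which its error at round $H$ exceeds*

*(a) $c_0(h/H)R$, if the method is deterministic;*

*(b) $c_0(h/H)R\sqrt{h/(nG_r(h))}$ with probability at least $0.9$, if it is randomized.*

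*Under uniform averaging, the instance satisfies (2) with $\Delta=20(h/H)R$.*

Replacing each $f_i$ by $\lambda^2f_i(\cdot/\lambda)$ multiplies all trajectories by $\lambda$. It therefore suffices to treat $R=\sqrt n$.

### B.1 Construction

Let $\alpha=1-1/H$, so that $\alpha^j\ge1/e$ for $j<H$. Define a nonincreasing kernel by $\kappa_0=4$ and $\kappa_j=\alpha^{j-1}p_j$ for $j\ge1$. Put $\Gamma(j)=\sum_{i=0}^j\kappa_i$ and $\Gamma=\Gamma(H)$. For $1\le j\le H$,

$$G_r(j)/3\le\Gamma(j)\le5G_r(j),\qquad \Gamma\le10H/n,\tag{10}$$

where the last bound uses $H\ge t_r$. Set

$$\omega=\frac hH,\quad K=\Big\lfloor\frac H{48h}\Big\rfloor,\quad m=\max\Big\{1,\Big\lfloor\sqrt{\Gamma(h)/2080}\Big\rfloor\Big\},$$

$$a=\frac1{10\Gamma},\quad b=\frac{a\omega^2}2,\quad\gamma=\sqrt{\frac b\Gamma},\quad s_k=\frac18+(6k-3)\omega.$$

Since $K\ge H/(96h)$ and $m\ge\sqrt{\Gamma(h)}/92$, the assumed budget satisfies $Q\le Km/4$.

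Write $x=(s,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^D$. For each episode $1\le k\le K$ and each $0\le j<m$, define the *piece*

$$\psi_{kj}(x)=b\Big[4+\frac jm-\Big(\frac{s-s_k}\omega\Big)^2\Big]+\gamma w-\langle v_{kj},y\rangle.$$

We call pieces with $j\ge1$ *shields* and pieces with $j=0$ *payloads*. The shield vectors have squared norm $b/(8m)$ and are orthogonal to each other and to all payload vectors. We use two types of payload vectors:

- **Type D.** Each $v_{k0}$ is $0$ or $\gamma u$, for a common unit vector $u$.
- **Type R.** The $v_{k0}$ are mutually orthogonal, with norm $\gamma_1=\sqrt{b/\Gamma(25h)}$.

All these vectors have norm at most one. Define

$$\varphi(x)=\frac a2s^2+\max\Big\{0,\max_{k,j}\psi_{kj}(x)\Big\}\quad\text{if }\|y\|\le\Gamma+1,$$

and $\varphi(x)=+\infty$ otherwise. Each $\frac a2s^2+\psi_{kj}$ is affine, so $\varphi$ is convex. Its Moreau envelope

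$$\widehat\varphi(x)=\min_{x'}\ \varphi(x')+\|x-x'\|^2/8$$

is convex and $\frac14$-smooth. At the *proximal point* $x'$ attaining this minimum, $\nabla\widehat\varphi(x)=(x-x')/4\in\partial\varphi(x')$. A piece is *active* if it attains the outer maximum at $x'$.

All clients start at zero. With $z=(1,0,0)$, $f_0(x)=\|x-z\|^2/(2H)$ and $a'=a/(1+4a)$, let

$$f_r=f_0+\widehat\varphi,\qquad f_N=f_0+\frac{a'}{2n}s^2+\beta w,\qquad f_i=f_0\ \text{ otherwise}.$$

The constant $\beta>0$ is chosen below. These functions are $\frac12$-smooth and $1/H$-strongly convex, so they are admissible.

The point $\widehat X$ is the image of $\mathbf1z^\top$ under the proximal map of $H(\widehat\varphi(x_r)+\mathcal D(X))$. This function is nonnegative and vanishes at zero, so its proximal map fixes zero. Nonexpansiveness gives $\|\widehat X\|\le\sqrt n$.

### B.2 The Training History

**Lemma 5** (Uninformative history). *There is a $\beta$ for which the training history does not depend on the vectors $v_{kj}$. Under uniform averaging, (2) then holds with $\Delta=20\omega\sqrt n$.*

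*Proof.* Consider training with $\widehat\varphi$ replaced by $a's^2/2$, the envelope of $as^2/2$. By induction, all clients have $y=0$ and $0\le s\le t/H$ in round $t$. The $w$-coordinate of client $r$ is

$$-\beta\sum_{j=1}^t\alpha^{j-1}(W^j)_{rN}.$$

It is nonincreasing. By connectivity, it is negative at $t_0=\lfloor H/8\rfloor\ge N-1$. Choose $\beta$ so that it equals $-5b/\gamma$ in that round.

The proximal point of client $r$ in this run is $(s/(1+4a),w,0)$. For $t\le t_0$, all pieces are negative there because $s\le1/8=s_1-3\omega$. For $t\ge t_0$, they are negative because $\gamma w\le-5b$. This point is therefore also the proximal point for $\varphi$, and the run is the actual training run.

Under uniform averaging, the additional curvature in $s$ is $a'(1+1/n)/N=a'/n$, the same as in $\mathcal T$. The residual in (2) is thus exactly $\sqrt n\beta/N$. Finally, $1-\alpha^{t_0}\ge1/17$ and $b/\gamma=\omega/\sqrt{20}$ give

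$$\frac{H\beta}N=\frac{5b}{\gamma(1-\alpha^{t_0})}\le20\omega.\qquad\square$$

### B.3 The Counterfactual Dynamics

Let $x'_t=(s'_t,w'_t,y'_t)$ be the proximal point of $\widetilde x_{r,t}$, and let $g_t=\nabla\widehat\varphi(\widetilde x_{r,t})$. Unrolling (1) gives

$$x'_t=(1-\alpha^t)z-\sum_{\ell=0}^t\kappa_{t-\ell}\,g_\ell.\tag{11}$$

Without the constraint on $y$, this formula implies $\|y'_t\|\le\Gamma$ for $t\le H$. The constraint therefore has no effect in these rounds. Thus $g_t$ is the gradient of $as^2/2$ at $x'_t$ plus a convex combination of the gradients of the active terms, possibly including the zero term. Let $\lambda_{kj}(t)$ be the weight of piece $(k,j)$.

**Lemma 6** (Every payload acts). *For both types and every $k$, we have $\sum_{t<H}\lambda_{k0}(t)\ge h/2$.*

*Proof.* For $t\le H$, equation (11) gives $-b\le\gamma w'_t\le0$ and $\langle v_{kj},y'_t\rangle\ge0$. An active piece is nonnegative, so it satisfies

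$$|s'_t-s_k|\le\sqrt5\,\omega,\qquad\langle v_{kj},y'_t\rangle\le5b.\tag{12}$$

*The clock.* Define $\sigma_t=1-\alpha^t-a\sum_{\ell\le t}\kappa_{t-\ell}\sigma_\ell$. Then $\sigma_0=0$, and the increments $d_t=\sigma_t-\sigma_{t-1}$ satisfy

$$d_t=\frac{\alpha^{t-1}}H-a\sum_{\ell=1}^t\kappa_{t-\ell}d_\ell.$$

Since $a\Gamma=1/10$, for $1\le t\le H$ we obtain first $|d_t|\le10/(9H)$ and then $d_t\ge(1/e-1/9)/H\ge1/(4H)$.

By (12), the $s$-coordinate of $g_t$ differs from $as'_t$ by at most $3a\omega$. Hence $E=\max_{t\le H}|s'_t-\sigma_t|$ satisfies $E\le(E+3\omega)/10$, so $E\le\omega/3$.

Episode $k$ can therefore be active only on $J_k=\{t\le H:|\sigma_t-s_k|<3\omega\}$. This is an interval of at most $25h$ rounds. It ends before round $H$, because $\sigma_H\ge1/4\ge s_K+3\omega$. At least $\lfloor6h/5\rfloor\ge h$ of its rounds satisfy $|\sigma_t-s_k|\le2\omega/3$, and hence $|s'_t-s_k|\le\omega$.

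*Total weight of the episode.* By (11), $\langle v_{k0},y'_t\rangle$ is at most $\gamma^2\Gamma=b$ for type D. For type R it is at most $\gamma_1^2\Gamma(25h)=b$. In the $h$ rounds just identified, $\psi_{k0}\ge3b-b-b>0$, and all other episodes are inactive by (12). Thus $\sum_t\sum_j\lambda_{kj}(t)\ge h$.

*Weight of the shields.* Fix $j\ge1$, extend $\lambda_{kj}$ by zero outside $J_k$, and put

$$\pi_t=\frac b{8m}\sum_{\ell\le t}\kappa_{t-\ell}\lambda_{kj}(\ell).$$

If $\lambda_{kj}(t)>0$, then $\pi_t=\langle v_{kj},y'_t\rangle\le5b$. Otherwise $\pi_t\le\pi_{t-1}$, because the kernel is nonincreasing. So $\pi_t\le5b$ for all $t$. Summing over $J_k$ and the following $h$ rounds gives

$$\frac b{8m}\,\Gamma(h)\sum_\ell\lambda_{kj}(\ell)\le26h\cdot5b.$$

The shields together receive weight at most $1040\,m(m-1)h/\Gamma(h)\le h/2$. The payload receives the rest. □

Since $\bar W$ is doubly stochastic, the $y$-part of the average row of $\widetilde X_H$ is

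$$y^\star=\frac1n\sum_{t<H}\alpha^{H-1-t}\sum_{k,j}\lambda_{kj}(t)\,v_{kj}.\tag{13}$$

By Lemma 6, the coefficient of each $v_{k0}$ in this sum is at least $h/(6n)$.

### B.4 Information in One Evaluation

In each episode, designate a possibly empty initial set of pieces $j=0,\dots,j_k$ as *hidden*. Put $\zeta=b/(8m(\Gamma+5))$.

**Lemma 7** (Locality). *Consider a query $(s,w,y)$. Suppose that each hidden vector $v$ is orthogonal to all the other vectors and satisfies $|\langle v,y\rangle|\le\zeta\|y\|$. Then at most two hidden pieces are active, and each is the highest hidden piece of its episode.*

*Proof.* The optimality condition reads $(1+\nu)y'=y+4\sum\lambda_{kj}v_{kj}$, where $\nu\ge0$ accounts for the constraint. Hence $\|y\|/(1+\nu)\le\Gamma+5$, and each hidden vector satisfies

$$-\frac b{8m}\le\langle v,y'\rangle\le\frac b{8m}+4\|v\|^2.$$

For a shield, $4\|v\|^2=b/(2m)$. Consecutive offsets differ by $b/m$, so a hidden shield strictly exceeds all lower hidden pieces of its episode.

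Every vector has $4\|v\|^2\le b$. For two active hidden pieces, the values of $((s'-s_k)/\omega)^2$ therefore differ by less than $3$. Among any three centers $s_k$, two lie on the same side of $s'$, and their values differ by at least $36$. □

### B.5 Proof of Proposition 5

*Part (a).* Initially all pieces are hidden, and the method receives the history of Lemma 5. For each query, tentatively set all payload vectors to zero. Choose the hidden shield vectors orthogonal to each other, to the revealed vectors, and to all queries so far, including the current one. Answer using this function. Then reveal the active hidden pieces and fix their vectors permanently. Dimension $D=Q+Km+1$ suffices.

The component $y'$ of the proximal point lies in the span of the query and the revealed vectors. Any later choice of the remaining vectors orthogonal to this span preserves the values of all pieces at $x'$, and also the optimality condition. Earlier answers therefore remain valid.

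By Lemma 7, at most $2Q\le Km/2$ pieces are revealed. A payload is revealed last in its episode, so at least $K/2$ payloads remain hidden. Fix the remaining shields as above, and take $u$ orthogonal to all shields and queries. Set the hidden payload vectors either all to $\gamma u$ or all to $-\gamma u$.

The method returns the same output on these two instances. By (13), their values of $\langle y^\star,u\rangle$ have opposite signs and magnitude at least

$$\frac K2\cdot\frac{\gamma h}{6n}\ge\frac{\gamma H}{1152\,n}\ge\frac{\omega}{51840},$$

where we used $\gamma=\omega/(\sqrt{20}\,\Gamma)$ and (10). On one of the two instances, the error exceeds $c_0\omega\sqrt n$.

*Part (b).* Use type R, with directions forming a uniformly random orthonormal frame. Fix the coins of the method.

A *script* lists at most two episodes for each query, so there are at most $(K+1)^{2Q}$ scripts. Each script defines a simulated run. After receiving a query, the simulation reveals the highest hidden piece, if any, of each listed episode. It then answers using $\varphi$ with all hidden pieces omitted.

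In a simulated run, each query depends only on the vectors already revealed. The same holds for the $y$-part $\bar y$ of the average output row at round $H$. Conditionally on the revealed vectors, each hidden direction is uniform on the unit sphere of a subspace of dimension at least $D-Km$. Its inner product with a given $y$ has second moment at most $\|y\|^2/(D-Km)$.

Fix $\zeta'>0$. For large $D$, Markov's inequality and a union bound show that, with probability at least $0.9$, the following hold for all scripts:

1. Every query satisfies the hypothesis of Lemma 7.
2. The projection of $\bar y$ onto the directions still hidden at the end has norm at most $\zeta'\|\bar y\|$.

On this event, the real run equals a simulated run. This follows by induction on the queries: list the episodes with an active hidden piece, and note that omitting inactive pieces does not change the answer.

At least $K/2$ payloads remain hidden. By (13), the projection of $y^\star$ onto their directions has norm at least $A=\sqrt{K/2}\,\gamma_1h/(6n)$. Also $\|y^\star\|\le H$. Choose $\zeta'<A/(2H+A)$. If $\|\bar y-y^\star\|\le A/2$, then $\|\bar y\|\le H+A/2$ and the projection of $\bar y$ has norm at least $A/2$, contradicting item 2. The error therefore exceeds $\sqrt nA/2$.

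By (4) and (10),

$$\gamma_1^2=\frac{\omega^2}{20\,\Gamma\,\Gamma(25h)}\ge\frac{\omega^2n}{25000\,H\,G_r(h)},\qquad\text{so}\qquad \frac A2\ge\frac{\omega}{27000}\sqrt{\frac h{nG_r(h)}}.$$

The choice of $D$ does not depend on the coins. Averaging over them gives one frame on which the method fails with probability at least $0.9$. In both parts, the bound on $\Delta$ is Lemma 5. □

## C Proofs of the Main Results

**Reducing the Horizon.** Let $T'=\min\{T,\lceil2H\ln(4/\varepsilon)\rceil\}=O(H\log H)$. If $T'<T$, contraction gives $\|\widetilde X_t-\widetilde X_{T'}\|\le\varepsilon R/2$ for all $t\ge T'$. It then suffices to reconstruct $T'$ rounds with accuracy $\varepsilon/2$ and repeat the last output. In the upper bounds we may thus assume $H\le T=O(H\log H)$.

*Proof of Theorem 1.* For the upper bound, apply Lemma 3 with $B=\lceil5/\varepsilon\rceil$ and use (4). For the lower bound, apply Proposition 5(a) with $h=\lceil\varepsilon H/c_0\rceil$. By (6), $\varepsilon H\le h\le2\varepsilon H/c_0\le H/48$ when $\varepsilon_0$ is small. □

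*Proof of Theorem 2.* If $\rho T\ge1/\varepsilon$, the upper bound follows from Lemma 3 with $B=\lceil5/\varepsilon\rceil$, since $G_r(T/B)\le3\rho\varepsilon T$. Otherwise take $B=\lceil(\rho T/\varepsilon^2)^{1/3}\rceil\ge\rho T$. Then $G_r(T/B)\le3$, so Lemma 3 provides predictions with $O(B\log^2T)$ evaluations. Lemma 4 uses $O(\rho T+\rho T/(B\varepsilon)^2)=O(B)$ more.

For the lower bound, let $h$ be the least positive integer with

$$c_0^2h^3\ge\varepsilon^2H^2nG_r(h).$$

Since $nG_r(H)\le2H$, we have $h\le H/48$ for small $\varepsilon_0$. Since $nG_r(h)\ge h$, we have $h\ge\varepsilon H/c_0\ge2$. Minimality then gives

$$c_0^2(h/2)^3\le\varepsilon^2H^2nG_r(h).\tag{14}$$

Proposition 5(b) and (14) yield

$$Q_{\rm rand}>c_0\frac Hh\sqrt{G_r(h)}\ge c\Big(\frac{\Lambda}{\varepsilon^2}\Big)^{1/3}G_r(\varepsilon H)^{1/6}.$$

The first consequence follows from $G_r(\varepsilon H)\ge\max\{1,\varepsilon\Lambda\}$. The second also uses Theorem 1 and the bound $G_r(\varepsilon H)\le3\varepsilon\Lambda$, which holds when $\varepsilon H\ge t_r$. □

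*Proof of Theorem 3.* Under uniform averaging, $\rho=1/n$ and $\max\{1,h/n\}\le G_r(h)\le1+h/n$. The upper bounds follow from Theorems 1 and 2 and from Lemma 4 with the stored gradients. The last of these has no logarithmic factor when $T=H$.

The instances used for Theorem 1 have influence parameter at most $40\varepsilon R/c_0$. This proves the deterministic lower bound for $C_0\ge40/c_0$.

For the randomized lower bound, take any $\varepsilon'\in[\varepsilon,\varepsilon_0]$. Use the instances of Theorem 2 with accuracy $\varepsilon'$ and radius $R'=\varepsilon R/\varepsilon'\le R$, so that the absolute target error is unchanged. By (14), $h/H=O\big(\varepsilon'+(\varepsilon'^2/\Lambda)^{1/3}\big)$. Their influence parameter is therefore at most

$$20(h/H)R'\le C_1\varepsilon R\big(1+(\varepsilon'\Lambda)^{-1/3}\big)$$

for an absolute constant $C_1$. Choose

$$\varepsilon'=\max\big\{\varepsilon,\ (2C_1\varepsilon R/\Delta)^3/\Lambda\big\}.$$

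For large $C_0$, we have $\varepsilon'\le\varepsilon_0$, and the influence parameter is at most $C_1\varepsilon R+\Delta/2\le\Delta$. If $\varepsilon'=\varepsilon$, we obtain the first term of the minimum. Otherwise,

$$Q_{\rm rand}\ge c(\Lambda/\varepsilon'^2)^{1/3}=c\Lambda\big(\Delta/(2C_1\varepsilon R)\big)^2.\qquad\square$$

## D Limitations and Scope

**Resources Counted.** The lower bounds hold with unlimited work by the active clients. The upper bounds also use this freedom, and they do not bound communication or the elapsed time before client $r$ leaves.

**Parameter Range.** We do not treat mixing matrices with negative eigenvalues, much smaller step sizes, or horizons outside (6). Logarithmic gaps remain, and the constants have not been optimized.

**Worst-Case Guarantees.** The hard objectives are high-dimensional and have no Lipschitz Hessian. They do not contradict the analysis of DeltaGrad or the empirical success of ghost replicas. Our guarantees concern trajectory error and do not certify statistical indistinguishability from retraining.
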